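# A Short Proof of Fast Structured Inference for NDCG and MRR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Max-margin training of a ranking model repeatedly asks for the ranking that maximizes model score plus loss. For one query with $n$ scored documents, binary relevance and clip rank $k$, Chakrabarti, Khanna, Sawant and Bhattacharyya stated that this takes $O(n\log n+k^2)$ time for NDCG (normalized discounted cumulative gain) with the partial order feature map. Their argument shrinks a dynamic programming table and then applies a greedy rule, which is now known to fail. We give a short, self-contained proof of the bound that needs neither step. We charge a good–bad pair only when it is placed against its score order. Everything below rank $k$ can then be arranged at zero cost, and a single swap gives a recurrence for the remaining ranks. The proof works for any discount that vanishes from rank $k$ on, and it also gives the bound stated for unclipped NDCG. A direct scan gives the companion bound for MRR (mean reciprocal rank) with its own feature map.

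**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning; H.3.3 [Information Storage and Retrieval]: Information Search and Retrieval.

**General Terms:** Algorithms, Theory.

**Keywords:** Learning to rank, Loss-augmented inference, Dynamic programming.

## 1. INTRODUCTION

A structured SVM [1] for ranking has one constraint for each incorrect ordering of the documents. Cutting plane training therefore depends on finding a most violated constraint quickly. Chakrabarti *et al.* [2] studied this 'argmax' problem for NDCG and MRR. The running time bounds in their Sections 3.4 and 3.6 are the main theoretical result of that paper, and they are what we prove here.

NDCG is the harder case. The loss looks at only $k$ ranks, but the model score involves every good–bad pair. An algorithm that searches only the top ranks must account for the effect of its choices on the rest of the list.

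### 1.1 Existing algorithms

The closest work falls into three groups. Let $n^+$ and $n^-$ count the relevant (good) and irrelevant (bad) documents.

**Greedy merging.** Yue *et al.* [3] observed, for average precision, that it suffices to interleave the score-sorted good and bad lists. They then showed that insertion points can be chosen greedily. The NDCG argument of [2] follows this plan. It restricts attention to interleavings (their Fact 3.2), folds the columns and trims the rows of a table (their Fact 3.3), and commits to the best column in each row (their Fact 3.4). Mohapatra *et al.* [4] pointed out that the last step is invalid. Section 4 gives a small example.

**Divide and conquer.** Mohapatra *et al.* [4] obtain $O(n^-\log n^+)$ time when $n^->n^+$, for a class of losses that includes unclipped NDCG with a convex discount. They decompose the loss over bad documents, prove that the best insertion points are monotone, and recurse on medians. They also show that this monotonicity can fail for the discount of [2], so their theorem does not cover it.

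**Dynamic programming.** Song *et al.* [5] handle average precision by combining the observation of Yue *et al.* with a two-way recurrence over interleavings. This is the argument nearest to ours. It needs no monotonicity, but it fills all $\Theta(n^+n^-)$ cells of its table.

### 1.2 Our contributions

We assume binary relevance, $n^+,n^-\ge1$, precomputed document scores and unit-cost arithmetic. For NDCG with the partial order feature map, we solve the 'argmax' problem exactly in time

$$O\big(n\log n+\min\{n^+,k\}\cdot\min\{n^-,k\}\big)$$

(Sections 3.1–3.3). This implies both the clipped bound $O(n\log n+k^2)$ and the unclipped bound $O(n\log n+n^+n^-)$ of [2]. Tied scores are allowed, and the discount need not be convex or monotone. We also enforce the exclusion of ideal rankings, which is part of the problem as posed in [2].

The simplification comes from rewriting the objective so that the recurrence has boundary value zero at rank $k$. No table has to be folded or trimmed, and no relation between optimal insertion points has to be proved. What remains is one identity, one swap and a prefix sum.

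The ingredients have precedents. The swap is the idea behind the observation of Yue *et al.* [3], and the recurrence has the shape used by Song *et al.* [5]. That sorting maximizes the pairwise score is standard [6], and McFee and Lanckriet [7] use score order in this way for precision at $k$. Score-weighted inversion counts appear as Lovász–Bregman divergences in Iyer and Bilmes [8]. Shifting an objective to make costs non-negative is familiar from shortest paths [9]. Our contribution is to use such a shift to stop the recurrence early.

For MRR with the feature map of [2], we obtain $O(n\log n)$ time (Section 3.4). This part is their argument with a case distinction removed.

## 2. BACKGROUND

### 2.1 Ranking evaluation criteria

Fix a query with $n=n^++n^-$ documents, where $n^+,n^-\ge1$. A *ranking* $y$ is a total order of the documents. It gives document $u$ a rank $r(u)\in\{0,\dots,n-1\}$, and $u\succ v$ means that $u$ comes before $v$. A ranking is *ideal* if no bad document comes before a good one. All ranks are below $n$, so we may take the clip rank to satisfy $1\le k\le n$. The choice $k=n$ means no clipping.

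#### 2.1.1 NDCG

Let $D$ be any real function on ranks with $D(r)=0$ for $r\ge k$, and let $Z>0$. Both are given as input. The loss is

$$\Delta_{\rm NDCG}(y)=1-\frac1Z\sum_{g\text{ good}}D(r(g)).$$

In [2], the values of $D$ before the clip are $1$ at ranks $0$ and $1$, and $1/\log_2(1+r)$ at ranks $r\ge2$. The normalizer there is $Z=\sum_{r<n^+}D(r)$.

#### 2.1.2 MRR

If the first good document has rank $r$, then $\Delta_{\rm MRR}(y)=L(r)$. Here $L(r)=1-1/(1+r)$ for $r<k$, and $L(r)=1$ otherwise.

### 2.2 Structured ranking basics

The current model $w$ gives document $u$, with feature vector $x_u$, the score $s_u=w^\top x_u$. Call a pair of documents *mixed* if one is good and the other is bad. The two feature maps are

$$\phi_{\rm po}(y)=\frac1{n^+n^-}\sum_{\text{mixed }u\succ v}(x_u-x_v),
\qquad
\phi_{\rm mrr}(y)=\sum_{b\succ f}(x_b-x_f),$$

where $f$ is the first good document of $y$. The 'argmax' problem is to

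$$\text{maximize}\quad H(y)=w^\top\phi(y)+\Delta(y)\quad\text{over non-ideal rankings }y. \tag{1}$$

This is problem (2) of [2], whose excluded output $y^*$ is the order with every good document ahead of every bad one.

Both algorithms begin by sorting, in $O(n\log n)$ time, with ties broken arbitrarily. Name the good documents $g_0,g_1,\dots$, with scores $\alpha_0\ge\alpha_1\ge\cdots$. Name the bad documents $b_0,b_1,\dots$, with scores $\beta_0\ge\beta_1\ge\cdots$. We store the prefix sums $A_t=\sum_{\ell<t}\alpha_\ell$ and $B_t=\sum_{\ell<t}\beta_\ell$.

## 3. ALGORITHMS AND ANALYSIS

### 3.1 Cost design for NDCG

Write $[t]_+=\max\{t,0\}$ and $\lambda=n^+n^-/(2Z)$, and define

$$\operatorname{cost}(y)=\sum_{\text{mixed }u\succ v}[s_v-s_u]_+\;+\;\lambda\sum_{g\text{ good}}D(r(g)). \tag{2}$$

**Fact 3.1.** *For $\phi_{\rm po}$ and $\Delta_{\rm NDCG}$, maximizing $H$ is equivalent to minimizing* cost.

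*Proof.* Sum the identity $s_u-s_v=|s_u-s_v|-2[s_v-s_u]_+$ over all mixed pairs $u\succ v$. This gives

$$H(y)=1+\frac1{n^+n^-}\sum_{g\text{ good},\;b\text{ bad}}|s_g-s_b|\;-\;\frac2{n^+n^-}\operatorname{cost}(y).$$

Only the last term depends on $y$. □

### 3.2 A recurrence that stops early

Let $0\le i\le n^+$ and $0\le j\le n^-$. A *tail* at state $(i,j)$ is an arrangement of the documents $g_\ell$ ($\ell\ge i$) and $b_\ell$ ($\ell\ge j$) in ranks $i+j,\dots,n-1$. When $j=0$, we also require that some bad document of the tail come before some good one.

The cost of a tail is (2), with both sums restricted to its own documents. Let $V(i,j)$ be the least such cost. The tails at $(0,0)$ are exactly the non-ideal rankings, so a cheapest one solves (1).

State $(n^+,0)$ has no tail, and we set $V(n^+,0)=\infty$. Every other state has a tail, obtained for example by listing its bad documents first. Call $(i,j)$ a *stop state* if $j\ge1$ and $i+j\ge k$. In particular, $(n^+,n^-)$ is a stop state.

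**Fact 3.2.** *At a stop state, $V(i,j)=0$, and arranging the documents by decreasing score attains this value. At every other state except $(n^+,0)$,*

$$V(i,j)=\min\begin{cases}
\displaystyle \lambda D(i+j)+\sum_{\ell\ge j}[\beta_\ell-\alpha_i]_++V(i+1,j)&\text{(place $g_i$, if $i<n^+$)},\\[3mm]
\displaystyle \sum_{\ell\ge i}[\alpha_\ell-\beta_j]_++V(i,j+1)&\text{(place $b_j$, if $j<n^-$)}.
\end{cases} \tag{3}$$

*Proof.* At a stop state every arrangement is a tail, and all its discounts vanish. The remaining terms of (2) are non-negative, and they are all zero in decreasing score order.

At the other states, take a cheapest tail and let $u$ be its first document. Put $v=g_i$ if $u$ is good and $v=b_j$ if $u$ is bad, so that $s_v\ge s_u$. If $v\ne u$, swap them. Every rank keeps its good or bad label, so the result is still a tail and has the same discount term. A mixed pair changes order only if it joins $u$ or $v$ to a document $z$ of the opposite label lying between them. For each such $z$, the cost

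$$[s_z-s_u]_++[s_v-s_z]_+\qquad\text{becomes}\qquad[s_z-s_v]_++[s_u-s_z]_+,$$

and neither term increases. Hence some cheapest tail begins with $g_i$ or $b_j$.

The possible continuations after $g_i$ are exactly the tails at $(i+1,j)$, and those after $b_j$ are exactly the tails at $(i,j+1)$. This includes the case $j=0$: placing $g_i$ leaves the extra requirement in force, while placing $b_0$ fulfills it because $i<n^+$. Separating the terms of (2) that involve the first document gives (3). □

### 3.3 The NDCG algorithm

Figure 1 evaluates the recurrence and reads off a ranking.

```
1: sort both lists and compute their prefix sums
2: read V as 0 at stop states and as ∞ at (n+, 0); do not store these
3: for i = n+, ..., 0 do
4:    for j = min{n−, max{0, k−1−i}}, ..., 0, skipping (n+, 0), do
5:       compute V(i, j) by (3) and record a minimizing choice
6: from (0, 0), output the recorded choices until a stop state is reached
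7: output the remaining documents by decreasing score
```

**Figure 1: The 'argmax' routine for NDCG.**

**Fact 3.3 (main theorem).** *For $\phi_{\rm po}$ and $\Delta_{\rm NDCG}$, with any discount that vanishes from rank $k$ on, problem (1) can be solved in time*

$$O\big(n\log n+\min\{n^+,k\}\cdot\min\{n^-,k\}\big).$$

*This is at most $O(n\log n+k^2)$, and at most $O(n\log n+n^+n^-)$ without clipping.*

*Proof.* The loops visit exactly the states governed by (3), each after the states it depends on. Since $V(0,0)$ is finite, line 6 avoids $(n^+,0)$ and reaches a stop state. Facts 3.1 and 3.2 show that the output solves (1).

For each $i<n^+$, find by binary search the number $t_i$ of bad scores exceeding $\alpha_i$. With $t=\max\{j,t_i\}$,

$$\sum_{\ell\ge j}[\beta_\ell-\alpha_i]_+=B_t-B_j-(t-j)\alpha_i.$$

The other sum in (3) is obtained in the same way with the two lists exchanged. So after $O(n\log n)$ preparation, each state takes $O(1)$ time.

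There are $n^+$ visited states with $j=0$. All the others satisfy $0\le i\le\min\{n^+,k\}$ and $1\le j\le\min\{n^-,k\}$. The total is therefore at most $n+\min\{n^+,k\}\min\{n^-,k\}$. Lines 6 and 7 take $O(n\log n)$ time. □

***Allowing ideal rankings:*** To maximize $H$ over all rankings, drop the extra requirement on tails with $j=0$. Then $(n^+,0)$ needs no special treatment, every state with $i+j\ge k$ is a stop state, and the same proof applies.

### 3.4 The MRR algorithm

As in [2], we group rankings by the rank of their first good document. Trying every such rank makes a separate case for ranks beyond the clip unnecessary.

**Fact 3.4.** *For $\phi_{\rm mrr}$ and $\Delta_{\rm MRR}$, problem (1) can be solved in $O(n\log n)$ time.*

*Proof.* Suppose the first good document of $y$ has rank $r\in\{0,\dots,n^-\}$. Its score is at least $\alpha_{n^+-1}$, and the $r$ bad documents before it have total score at most $B_r$. Hence

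$$H(y)\le B_r-r\,\alpha_{n^+-1}+L(r). \tag{4}$$

Equality holds for the ranking

$$b_0,\dots,b_{r-1},\;\;g_{n^+-1},\;\;b_r,\dots,b_{n^--1},\;\;g_0,\dots,g_{n^+-2}.$$

This ranking is ideal only if $r=0$ and $n^+=1$. In that case every ranking with $r=0$ is ideal, and we discard this value of $r$. Evaluate the right side of (4) for each remaining $r$, and output the displayed ranking for the best one. After sorting, this takes $O(n)$ time. □

This implies the bound $O(n\log n+k^2+k\log n)$ stated in Fact 3.5 of [2].

## 4. COMPARISON WITH THE GREEDY RULE

The failure of the greedy rule was first reported in [4]. The following example illustrates it and is not used in the proofs.

Take three good documents of score $1$ and three bad documents of score $0$. Use the discount of [2] with $k=2$, so that $D(0)=D(1)=1$, $Z=2$ and $\lambda=9/4$.

In the table of [2], putting $t$ bad documents before $g_0$ gives the first row the value $(3-2t)/9-D(t)/2$. For $t=0,1,2,3$ these values are

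$$-\tfrac3{18},\quad-\tfrac7{18},\quad-\tfrac2{18},\quad-\tfrac6{18}.$$

The greedy rule commits to $t=2$. Two bad documents then precede all three good ones, so the cost is at least $6$ and $H\le2/3$.

Figure 1 instead computes

$$V(2,0)=1,\qquad V(1,0)=2,\qquad V(0,1)=\tfrac94,\qquad V(0,0)=\tfrac{17}4.$$

It returns $g_0,b_0,g_1,g_2,b_1,b_2$, up to ties, with $H=19/18$.

The greedy step could be replaced by a running maximum along each row. One would still have to justify the reduced table, because the documents removed from it continue to contribute to the score. In (3), a document pays for all its pairs with later documents when it is placed, so this issue does not arise.

## 5. CONCLUSION

We proved the running time bounds of [2] for clipped NDCG, unclipped NDCG and MRR, with binary relevance and the feature maps used there. For NDCG, measuring each pair against its score order makes the optimal tail below the clip free. The plain recurrence then meets the required bound, with no assumption on the shape of the discount before the clip. For the losses covered by [4], the algorithm given there remains asymptotically faster when good documents are few.
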